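# Mean Field Games with state constraints and common noise: the first order master equation for strictly monotone couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mean Field Games without idiosyncratic noise in which the players are confined to the closure of a bounded $C^2$ domain. The data depend on a common Feller process with compact state space. The Lagrangian is uniformly convex with quadratic growth in the velocity, and the couplings are separated, continuous, Lipschitz in space and strictly monotone. We prove that the master equation has exactly one solution, in a suitable monotone sense. This solution is defined on all probability measures, including those which charge the boundary, and it is the value of every equilibrium. For regular functions, our notion of solution is equivalent to the classical equation with the state constraint boundary condition.

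## 1. Introduction

Mean Field Games (MFG), introduced by Lasry and Lions [17] and by Huang, Malhamé and Caines [15], describe the equilibria of a continuum of small players. When all players are exposed to the same random factor $Z_t$, their distribution is random as well. The value then becomes a function $U(t,z,x,m)$ of the time, the factor, the position and the distribution, and it is expected to solve the *master equation*
$$
\begin{cases}
\displaystyle-\partial_tU-\mathcal AU+H(z,x,D_xU)+\int D_mU(t,z,x,m,y)\cdot D_pH\big(z,y,D_xU(t,z,y,m)\big)\,m(dy)=F(z,x,m),\\[1mm]
U(T,z,x,m)=G(z,x,m),
\end{cases}\tag{1.1}
$$
where $\mathcal A$ is the generator of $Z$.

Our purpose is to solve (1.1) when the players must remain in the closure of a bounded domain $\Omega\subset\mathbb R^n$. Formally, this adds the condition
$$
D_pH(z,x,D_xU)\cdot\nu(x)\ge0\qquad(x\in\partial\Omega,\ t<T),\tag{1.2}
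$$
where $\nu$ is the outward normal. The combination of a state constraint with aggregate shocks is typical of macroeconomic models (see [16], [1]).

The deterministic constrained game with a fixed initial distribution is well understood. Cannarsa and Capuani [7] constructed equilibria and proved uniqueness of the value under strict monotonicity. Cannarsa, Capuani and Cardaliaguet obtained Lipschitz solutions in [8]. In [9] they proved that the value is semiconcave with exponent $3/2$ and identified the velocity of the players on the boundary. As explained in [9], the distribution develops a singular part on $\partial\Omega$, and linear semiconcavity fails.

Both facts obstruct the existing theories of the master equation. The classical solutions of [11] rely on idiosyncratic noise, as do their counterparts in bounded domains under reflection [18] or invariance conditions [20]. In our setting there may be no classical solution, even for linear-quadratic data (Remark 4.1). Bertucci [3, 4] introduced *monotone solutions*, which need no derivative in $m$ (see also [5], and [6] for noise carried by an additional variable). The work closest to ours is that of Cardaliaguet and Souganidis [12]. They treat the equation without idiosyncratic noise in $\mathbb R^n$, with an additive Brownian common noise, and prove uniqueness up to a term independent of $x$. In this approach $D_xU$ is integrated against $m$, and [12] handles this by working with bounded densities, which linear semiconcavity propagates. Under state constraints, bounded densities are not propagated.

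In this paper we show that (1.1)–(1.2) is nevertheless well posed. We ask that, for every smooth density $\rho\ge0$ *of arbitrary mass*, the scalar function $W=\int U\,d(m-\rho)$ satisfy
$$
-\partial_tW-\mathcal AW+\int_{\overline\Omega}H(z,y,D_mW)\,dm\ \ge\ \int_{\overline\Omega}F\,d(m-\rho)+\int_\Omega H(z,x,D_xU)\,\rho\,dx\tag{1.3}
$$
in the viscosity sense on the whole of $\mathcal P(\overline\Omega)$. Definition 4.1 gives the precise formulation, in which $\rho$ may depend on time. In (1.3), $D_xU$ is integrated against $\rho$ only, and the possibly singular measure $m$ meets only the gradient of a test function. The boundary condition is encoded as in Soner's theory [19, 10], by requiring a supersolution inequality up to the boundary.

We assume that $\partial\Omega$ is $C^2$, that $Z$ is a Feller process on a compact metric space, and that the Lagrangian is uniformly convex with quadratic growth. The couplings $F,G$ are continuous, Lipschitz in $x$ and strictly monotone (see Subsection 2.2). Our results are the following.

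- There is exactly one solution in the above sense (Theorem 4.1). Uniqueness holds for $U$ itself, with no undetermined additive term.
- The game has equilibria adapted to the common noise, and $U$ is the value of each of them (Theorem 3.1).
- A regular function is a solution if and only if it satisfies (1.1)–(1.2) (Proposition 4.1).

To our knowledge, this is the first well-posedness theorem for the first order master equation with state constraints. The factor $Z$ may jump or diffuse degenerately, and it may enter the dynamics through the Lagrangian. We do not treat Brownian displacements of the players, idiosyncratic shocks, or the nonseparated price couplings of [16].

The proof of uniqueness starts from Bertucci's idea of minimizing the Lasry–Lions pairing, and ends with Minty's argument, which was used for MFG systems in [14]. In between, we compare an arbitrary solution with a game in discrete time, in the spirit of Bénilan's uniqueness proof for integral solutions. The cross terms of the pairing are regularized from inside the domain. The noise is controlled by a variance estimate, so that no doubling of the variable $z$ is needed. Finally, varying the mass of $\rho$ determines the additive term.

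Section 2 contains the notation, the assumptions and a regularization lemma. In Section 3 we construct the equilibria and their value. Section 4 deals with the master equation. A Lipschitz estimate is proved in the Appendix.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary. The signed distance $b_\Omega$ from $\partial\Omega$, negative in $\Omega$, is $C^2$ near $\partial\Omega$. We write $\mathcal P$ for the compact space of probability measures on $\overline\Omega$ with the Kantorovich–Rubinstein distance $d_1$. We set $\langle f,m\rangle=\int f\,dm$ and identify densities with measures. The norms of $C(\overline\Omega)$ and $L^2(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_2$. When the variable $x$ is omitted, as in $F(z,m)$, we mean the corresponding element of $C(\overline\Omega)$.

The letter $C$ denotes a constant, and $\omega$ a continuous concave nondecreasing function with $\omega(0)=0$. Both depend only on the data and may change from line to line. A subscript $\varepsilon$ indicates an additional dependence on $\varepsilon$. We write $\mathrm{err}$ for any quantity of the form $\omega(\varepsilon)+\omega_\varepsilon(h)$.

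### 2.1. Common noise and test functions

Let $(\mathcal Z,d)$ be a compact metric space. Let $(P_s)$ be a strongly continuous semigroup of positive operators on $C(\mathcal Z)$ with $P_s1=1$. We denote its kernels by $P_s(z,dz')$ and its generator by $\mathcal A$. The functions $d(z,\cdot)$ form a compact subset of $C(\mathcal Z)$, so
$$
\int d(z,z')\,P_s(z,dz')\le\omega(s)\qquad\forall z\in\mathcal Z.\tag{2.1}
$$
For $\theta,k\in C([a,b]\times\mathcal Z)$, we write $\mathcal L\theta=k$ if
$$
P_s[\theta(t+s,\cdot)]-\theta(t,\cdot)=\int_0^sP_r[k(t+r,\cdot)]\,dr\qquad(a\le t\le t+s\le b).
$$
Thus $\mathcal L$ extends $\partial_t+\mathcal A$. Given continuous functions $k$ and $\theta_b$, the function
$$
\theta(t,\cdot)=P_{b-t}\theta_b-\int_t^bP_{s-t}[k(s,\cdot)]\,ds\tag{2.2}
$$
satisfies $\mathcal L\theta=k$ and $\theta(b,\cdot)=\theta_b$.

For a function $\Theta$ of $m\in\mathcal P$, the derivative $\frac{\delta\Theta}{\delta m}$ is defined as usual by
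$$
\Theta(m')-\Theta(m)=\int_0^1\Big\langle\frac{\delta\Theta}{\delta m}\big(m+s(m'-m),\cdot\big),m'-m\Big\rangle ds,
$$
and $D_m\Theta(m,y)=D_y\frac{\delta\Theta}{\delta m}(m,y)$.

**Definition 2.1.** A *test pair* on $[a,b]$ consists of a nonnegative $\rho\in C^1([a,b]\times\overline\Omega)$ and a function $\Theta\in C([a,b]\times\mathcal Z\times\mathcal P)$ such that $\mathcal L\Theta$, $\frac{\delta\Theta}{\delta m}$ and $D_m\Theta$ exist and are jointly continuous in all variables, with $y\in\overline\Omega$.

### 2.2. Assumptions

The following conditions are in force throughout the paper.

**(A1)** The Lagrangian $L:\mathcal Z\times\overline\Omega\times\mathbb R^n\to\mathbb R$ is continuous together with $D_xL$ and $D_vL$. It is twice differentiable in $v$ and, for some $\mu\ge1$,
$$
\mu^{-1}I\le D^2_{vv}L\le\mu I,\qquad |D_xL(z,x,v)|\le\mu(1+|v|^2).
$$

**(A2)** The couplings $F,G:\mathcal Z\times\overline\Omega\times\mathcal P\to\mathbb R$ are continuous, and Lipschitz in $x$ uniformly in $(z,m)$.

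**(A3)** For $\Phi\in\{F,G\}$ and all $z,m,m'$,
$$
\langle\Phi(z,m)-\Phi(z,m'),m-m'\rangle\ge0,
$$
with equality only if $\Phi(z,m)=\Phi(z,m')$.

Condition (A3) is strict monotonicity in the sense of [7]. It holds for couplings independent of $m$. It also holds for $\Phi=\varrho*f(z,\cdot,\varrho*m)$, where $\varrho\in C_c^1(\mathbb R^n)$ is even and $f$ is continuous and nondecreasing in its last variable.

The Hamiltonian is
$$
H(z,x,p)=\sup_{v\in\mathbb R^n}\{-p\cdot v-L(z,x,v)\}.
$$
It is convex in $p$, and both $H$ and $D_pH$ are continuous.

**Lemma 2.1.** *For every $\delta>0$ there is $K_\delta\ge2$ such that, for $\Phi\in\{F,G\}$ and all $z,m,m'$,*
$$
\|\Phi(z,m)-\Phi(z,m')\|\le\delta+K_\delta\langle\Phi(z,m)-\Phi(z,m'),m-m'\rangle.\tag{2.3}
$$
*Moreover, if $|\alpha-1|\le1/K_\delta$, then*
$$
\langle\Phi(z,m)-\Phi(z,m'),m-\alpha m'\rangle\ge-\delta|\alpha-1|.\tag{2.4}
$$

*Proof.* On the compact set where the left-hand side of (2.3) is at least $\delta$, the pairing is continuous and positive, hence bounded away from zero. This gives (2.3). Replacing $m'$ by $\alpha m'$ in the second argument changes the pairing by at most $|\alpha-1|\,\|\Phi(z,m)-\Phi(z,m')\|$. So (2.4) follows from (2.3) and (A3). ∎

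### 2.3. Regularization from the interior

For $h\in(0,1]$, $z\in\mathcal Z$ and $f\in C(\overline\Omega)$, set
$$
S^z_hf(x)=\min_{y\in\overline\Omega}\Big\{hL\Big(z,x,\frac{y-x}h\Big)+f(y)\Big\}.
$$
Fix $\beta\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ with $\beta\cdot\nu\ge2$ on $\partial\Omega$, and a smooth probability density $\zeta$ supported in $\{|w|\le1/2\}$. For small $\varepsilon>0$, $x\in\overline\Omega$ and $|w|\le1/2$, the point $x_w=x-\varepsilon\beta(x)+\varepsilon w$ satisfies $b_\Omega(x_w)\le-\varepsilon$. Extending $f$ by zero, we define
$$
Rf(x)=\int f(x_w)\zeta(w)\,dw\qquad(x\in\mathbb R^n).
$$
Then
$$
\|Rf\|_{C^2(\mathbb R^n)}\le C_\varepsilon\|f\|_2.\tag{2.5}
$$
For $m\in\mathcal P$ we have $\langle Rf,m\rangle=\langle f,R^*m\rangle$, where $R^*m\in C_c^\infty(\Omega)$ is a probability density.

**Lemma 2.2.** *Let $f$ be $K$-Lipschitz on $\overline\Omega$ with $\|f\|\le K$. For small $\varepsilon$, for $h\le h_\varepsilon$, and for all $z$, the following inequalities hold on $\overline\Omega$, with constants and moduli depending also on $K$:*

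*(a)* $|Rf-f|\le C\varepsilon$ *and* $|DRf|\le C$;

*(b)* $H(z,\cdot,DRf)\le R[H(z,\cdot,Df)]+\omega(\varepsilon)$;

*(c)* $H(z,\cdot,DRf)\le h^{-1}R[f-S_h^zf]+\mathrm{err}$.

*Proof.* Fix $x\in\overline\Omega$ and let $q=\int Df(x_w)\zeta(w)\,dw$. Then $|q|\le K$, $|DRf(x)-q|\le C\varepsilon$ and $|x_w-x|\le C\varepsilon$. This proves (a). Jensen's inequality and the uniform continuity of $H$ on compact sets give (b).

For (c), let $v=-D_pH(z,x,q)$, so that $|v|\le C$. If $h|v|<\varepsilon$, then $x_w+hv\in\Omega$, and therefore
$$
(f-S_h^zf)(x_w)\ge f(x_w)-f(x_w+hv)-hL(z,x_w,v).
$$
We integrate against $\zeta$ and apply Taylor's formula to the convolution. This yields
$$
h^{-1}R[f-S_h^zf](x)\ge-q\cdot v-L(z,x,v)-\omega(\varepsilon)-C_\varepsilon h=H(z,x,q)-\mathrm{err}.\qquad∎
$$

## 3. Constrained equilibria with common noise and their value

Fix $(t_0,z_0,m_0)\in[0,T]\times\mathcal Z\times\mathcal P$. Let $(Z_t)_{t\in[t_0,T]}$ be the canonical càdlàg Markov process with semigroup $(P_s)$ and $Z_{t_0}=z_0$. Let $(\mathcal F_t)$ be its completed filtration, and let $\Gamma=C([t_0,T];\overline\Omega)$.

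A *strategy* is a random probability measure $\eta$ on $\Gamma$ such that, for every $t$, the law of $\gamma|_{[t_0,t]}$ under $\eta$ is $\mathcal F_t$-measurable. We denote by $m^\eta_t$ the law of $\gamma(t)$ under $\eta$, and by $\mathcal S(m)$ the set of strategies with $m^\eta_{t_0}=m$. The cost of $\eta'$ against $\eta$ is
$$
J(\eta';\eta)=\mathbb E\int_\Gamma\Big\{\int_{t_0}^T\big[L(Z_s,\gamma,\dot\gamma)+F(Z_s,\gamma,m^\eta_s)\big]ds+G(Z_T,\gamma(T),m^\eta_T)\Big\}\eta'(d\gamma),
$$
where paths outside $H^1$ have infinite cost. We set
$$
u^\eta(x)=\inf_{\eta'\in\mathcal S(\delta_x)}J(\eta';\eta).
$$

**Definition 3.1.** Let $r\ge0$. We call $\eta\in\mathcal S(m_0)$ an *$r$-equilibrium* if $J(\eta;\eta)\le J(\eta';\eta)+r$ for all $\eta'\in\mathcal S(m_0)$. An *equilibrium* is a $0$-equilibrium.

This is the Lagrangian formulation of [7], with a flow of measures adapted to the common noise, as for the strong solutions of [13].

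**Theorem 3.1.** *Assume (A1)–(A3). For every $(t_0,z_0,m_0)$ an equilibrium $\eta$ exists, and*
$$
\mathcal U(t_0,z_0,x,m_0):=u^\eta(x)
$$
*does not depend on the choice of $\eta$. The function $\mathcal U$ is continuous on $[0,T]\times\mathcal Z\times\overline\Omega\times\mathcal P$ and uniformly Lipschitz in $x$. For every $\delta>0$ it satisfies*
$$
\|\mathcal U(t,z,m)-\mathcal U(t,z,m')\|\le(1+T)\delta+K_\delta\langle\mathcal U(t,z,m)-\mathcal U(t,z,m'),m-m'\rangle.\tag{3.1}
$$

In particular, $\mathcal U(t,\cdot)$ satisfies (A3). In the absence of noise, Theorem 3.1 combines with [9] to give the master equation pointwise along equilibrium flows.

**Corollary 3.1.** *Suppose in addition that $\mathcal Z$ is a point and that assumptions (L0)–(L3), (D1)–(D3) of [9] hold. Let $(u,m)$ be a mild solution in the sense of [9], with $t\mapsto m(t)$ Lipschitz. Then $u(t,x)=\mathcal U(t,x,m(t))$. Moreover, for $t\in(0,T)$ and $x\in\operatorname{supp}m(t)$,*
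$$
-\frac d{dt}\,\mathcal U(t,x,m(t))+H(x,\mathbf p(t,x))=F(x,m(t)),
$$
*and $\partial_tm-\operatorname{div}(m\,D_pH(x,\mathbf p))=0$ in the sense of distributions on $(0,T)\times\overline\Omega$.*

*Here $\mathbf p=D_x\mathcal U(t,x,m(t))$ for $x\in\Omega$. For $x\in\partial\Omega$, $\mathbf p$ is the tangential gradient of $\mathcal U(t,\cdot,m(t))$ plus the unique multiple of $\nu(x)$ for which $D_pH(x,\mathbf p)\cdot\nu(x)=0$.*

*Proof.* A mild solution is generated by a measure concentrated on optimal paths. Their restrictions to $[t,T]$ are again optimal, so they form an equilibrium starting from $(t,m(t))$. Hence $u(t,\cdot)=\mathcal U(t,m(t))$. The remaining assertions, written for $u$, are Theorems 4.3–4.5 of [9] together with the characterization of $\lambda_+$ given there. ∎

### 3.1. Proof of Theorem 3.1

We first solve a game in discrete time. Fix $h\in(0,1]$ and set $U_0=G$. Given $U_j$, with $(j+1)h\le T$, let
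$$
V_j(z,m)=hF(z,m)+\int U_j(z',m)\,P_h(z,dz').
$$
A *one-step equilibrium* for $V_j$ at $(z,m)$ is a probability measure $\pi$ on $\overline\Omega\times\overline\Omega$, with marginals $m$ and $m^+$, such that $y$ attains the minimum in $S_h^z[V_j(z,m^+)](x)$ for $\pi$-a.e. $(x,y)$. We then put
$$
U_{j+1}(z,m)=S^z_h[V_j(z,m^+)].
$$

**Lemma 3.1.** *The functions $U_j$ are well defined and continuous, and*
$$
\|U_j(z,m)-U_j(z,m')\|\le(1+jh)\delta+K_\delta\langle U_j(z,m)-U_j(z,m'),m-m'\rangle.\tag{3.2}
$$

*Proof.* For $j=0$ this is (2.3). Assume the statement for $j$. Then $V_j$ is continuous and satisfies (3.2) with $j+1$ in place of $j$ in the constant.

Consider the compact convex set of plans with first marginal $m$. To a plan with second marginal $m^+$, associate the set of plans concentrated on the optimal pairs for $S_h^z[V_j(z,m^+)]$. This set is convex, and it is nonempty by measurable selection. A plan belongs to it exactly when its total cost equals $\langle S_h^z[V_j(z,m^+)],m\rangle$, so the correspondence has closed graph. The Kakutani–Fan–Glicksberg theorem provides a one-step equilibrium.

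Let $\pi,\pi'$ be one-step equilibria at $(z,m)$ and $(z,m')$. Put $g=V_j(z,m^+)$, $g'=V_j(z,m'^+)$, $u=S_h^zg$ and $u'=S_h^zg'$. Then $u(x)-u'(x)\ge g(y)-g'(y)$ holds $\pi$-a.e., and the opposite inequality holds $\pi'$-a.e. Hence
$$
\langle u-u',m-m'\rangle\ge\langle g-g',m^+-m'^+\rangle.
$$
Since $\|u-u'\|\le\|g-g'\|$, we obtain (3.2) at rank $j+1$ for $u$ and $u'$. Taking $m=m'$ and letting $\delta\to0$ shows that $U_{j+1}$ is well defined. It is continuous because limits of one-step equilibria are one-step equilibria. ∎

The next estimate is proved in the Appendix.

**Lemma 3.2.** *There is a constant $C$, independent of $h,j,z,m$, such that $U_j(z,m)$ and $g=V_j(z,m)$ are $C$-Lipschitz and bounded by $C$. Moreover $\|S_h^zg-g\|\le Ch$, and every minimizer $y$ in $S_h^zg(x)$ satisfies $|y-x|\le Ch$.*

We now return to continuous time. For two strategies $\eta,\eta'$, set
$$
\Delta(\eta,\eta')=\mathbb E\Big[\int_{t_0}^T\|F(Z_s,m^\eta_s)-F(Z_s,m^{\eta'}_s)\|\,ds+\|G(Z_T,m^\eta_T)-G(Z_T,m^{\eta'}_T)\|\Big].
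$$
Let $M(\eta,\eta')$ be the same expression with each norm replaced by the pairing with $m^\eta-m^{\eta'}$ at the corresponding time. By (2.3),
$$
\Delta(\eta,\eta')\le(1+T)\delta+K_\delta M(\eta,\eta').\tag{3.3}
$$
The following lemma is the Lasry–Lions argument.

**Lemma 3.3.** *If $\eta$ and $\eta'$ are $r$-equilibria, then $\|u^\eta-u^{\eta'}\|\le\Delta(\eta,\eta')\le\omega(r)$.*

*Proof.* The first inequality follows from the definition of $J$. Both strategies have finite expected action, and the action terms cancel in
$$
M(\eta,\eta')=J(\eta;\eta)-J(\eta';\eta)+J(\eta';\eta')-J(\eta;\eta')\le2r.
$$
Now apply (3.3) and optimize in $\delta$. ∎

Let $N\ge0$ be an integer with $0\le T-t_0-Nh\le2h$, and put $t_k=t_0+kh$. One-step equilibria form a closed correspondence with compact values, so we can select them in a Borel way. Starting from $m_0$, let $\pi_k$ be the selected one-step equilibrium for $V_{N-k-1}$ at $(Z_{t_k},m_k)$, and let $m_{k+1}$ be its second marginal. Both are $\mathcal F_{t_k}$-measurable. Set
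$$
u_k=U_{N-k}(Z_{t_k},m_k),\qquad g_k=V_{N-k-1}(Z_{t_k},m_{k+1}),\qquad F_k=F(Z_{t_k},m_{k+1}).
$$
By construction and the Markov property,
$$
u_k=S_h^{Z_{t_k}}g_k,\qquad g_k=hF_k+\mathbb E[u_{k+1}\mid\mathcal F_{t_k}].\tag{3.4}
$$

**Lemma 3.4.** *For small $h$ there is an $\omega(h)$-equilibrium $\eta$, concentrated on $C$-Lipschitz paths, such that $\|u^\eta-U_N(z_0,m_0)\|\le\omega(h)$.*

*Proof.* *Step 1: construction.* Let $x,y\in\overline\Omega$ and $v=(y-x)/h$, with $|v|\le C$. As in [9], we project the chord $c(s)=x+sv$, $s\in[0,h]$, onto $\overline\Omega$. This gives the path $c-b_\Omega^+(c)Db_\Omega(c)$. If the chord leaves $\overline\Omega$, then $b_\Omega\circ c$ has an interior maximum and a bounded second derivative, so its first derivative is $O(h)$. In all cases, the projected chord joins $x$ to $y$ with velocity $v+O(h)$.

Given $Z$, let $(X_k)$ be the Markov chain such that $(X_k,X_{k+1})$ has law $\pi_k$. Join its positions by projected chords, and keep the path constant after $t_N$. The conditional law $\eta$ of this path belongs to $\mathcal S(m_0)$. Moreover $d_1(m^\eta_s,m_{k+1})\le Ch$ for $s\in[t_k,t_{k+1}]$.

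*Step 2: upper bounds.* The moves of the chain are optimal, and the conditional law of $X_{k+1}$ is $\mathcal F_{t_k}$-measurable. Thus (3.4) gives
$$
\mathbb E\,u_k(X_k)=\mathbb E\Big[hL\Big(Z_{t_k},X_k,\frac{X_{k+1}-X_k}h\Big)+hF_k(X_{k+1})+u_{k+1}(X_{k+1})\Big].
$$
The same identity holds for a chain that starts from any $x\in\overline\Omega$ and follows a Borel selection of optimal moves. We sum over $k$. Using the bound on the velocities, the uniform continuity of the data and (2.1), we find
$$
J(\eta;\eta)\le\langle u_0,m_0\rangle+\omega(h),\qquad u^\eta\le u_0+\omega(h).\tag{3.5}
$$

*Step 3: lower bound.* We claim that
$$
J(\eta';\eta)\ge\langle u_0,m'\rangle-\omega(h)\qquad\forall m'\in\mathcal P,\ \forall\eta'\in\mathcal S(m').\tag{3.6}
$$
Write $\mathbf E=\mathbb E\int\cdot\ \eta'(d\gamma)$. We may assume $J(\eta';\eta)\le\|u_0\|$. Then $\mathbf E\int|\dot\gamma|^2\le C$, so $\mathbf E|\gamma(s)-\gamma(s')|\le C|s-s'|^{1/2}$. If $N=0$, this and (2.1) give (3.6).

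Otherwise let $A_k=\mathbf E\,Rg_k(\gamma(t_k))$. Since $m^{\eta'}_{t_k}$ is $\mathcal F_{t_k}$-measurable, (3.4) yields
$$
A_k=\mathbf E\,[hRF_k+Ru_{k+1}](\gamma(t_k)).\tag{3.7}
$$
Let $1\le k\le N-1$ and $y=\gamma(t_{k-1})$. By Lemma 2.2(c) and the definition of $H$,
$$
\begin{aligned}
Ru_k(y)&\le Rg_k(y)-hH(Z_{t_k},y,DRg_k(y))+h\,\mathrm{err},\\
Rg_k(y)&\le Rg_k(\gamma(t_k))+\int_{t_{k-1}}^{t_k}\big[L(Z_s,\gamma,\dot\gamma)+H(Z_s,\gamma,DRg_k(\gamma))\big]ds.
\end{aligned}
$$
By (2.1), (2.5) and the estimate on the increments of $\gamma$, the two Hamiltonian terms cancel in expectation up to $h\,\mathrm{err}$. Hence
$$
A_{k-1}\le A_k+\mathbf E\int_{t_{k-1}}^{t_k}\big[L(Z_s,\gamma,\dot\gamma)+F(Z_s,\gamma,m^\eta_s)\big]ds+h\,\mathrm{err}.
$$
We also have $A_0\ge\langle u_0,m'\rangle-\mathrm{err}$ and, by (3.7),
$$
A_{N-1}\le\mathbf E\,G(Z_T,\gamma(T),m^\eta_T)+\mathrm{err}.
$$
The running cost on $[t_{N-1},T]$ is at least $-Ch$. Summing over $k$ and letting $\varepsilon$ tend to zero slowly with $h$, we obtain (3.6). The lemma follows from (3.5) and (3.6). ∎

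*Proof of Theorem 3.1.* Let $\eta^i$ be given by Lemma 3.4 for steps $h_i\to0$. These strategies are carried by the compact set $\Gamma_C$ of $C$-Lipschitz paths. By the compactness theorem for Young measures (see [2]), there are a subsequence and a random probability measure $\eta$ on $\Gamma_C$ such that
$$
\mathbb E\int\varphi\,d\eta\le\liminf_i\mathbb E\int\varphi\,d\eta^i\tag{3.8}
$$
for every bounded, jointly measurable random function $\varphi$ that is lower semicontinuous on $\Gamma_C$. In particular, the integrals converge when $\varphi$ is continuous on $\Gamma_C$. Since $L^2(\mathcal F_t)$ is weakly closed, $\eta\in\mathcal S(m_0)$.

By Lemma 3.3, $F(Z_s,m_s^{\eta^i})$ and $G(Z_T,m_T^{\eta^i})$ converge strongly in the corresponding $L^1$ spaces with values in $C(\overline\Omega)$. Replacing them by their limits in $M(\eta^i,\eta)$ and using (3.8), we get $M(\eta^i,\eta)\to0$. So $\Delta(\eta^i,\eta)\to0$ by (3.3). The action is lower semicontinuous on $\Gamma_C$. Therefore, for every $\eta'\in\mathcal S(m_0)$,
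$$
J(\eta;\eta)\le\liminf_iJ(\eta^i;\eta)=\liminf_iJ(\eta^i;\eta^i)\le\lim_iJ(\eta';\eta^i)=J(\eta';\eta).
$$
Thus $\eta$ is an equilibrium.

By Lemma 3.3, $\mathcal U$ is well defined. Lemmas 3.3 and 3.4 also give
$$
\|\mathcal U(t,z,m)-U_N(z,m)\|\le\omega(h)\qquad\text{whenever }0\le T-t-Nh\le2h.\tag{3.9}
$$
Every $t$ has a neighborhood in $[0,T]$ on which (3.9) holds with a single $N$. Since $U_N$ is continuous and $h$ is arbitrarily small, $\mathcal U$ is continuous. The Lipschitz bound and (3.1) follow from Lemmas 3.2 and 3.1. ∎

## 4. The master equation: from equilibria to monotone solutions

### 4.1. Constrained monotone solutions

Let $\mathcal C$ be the set of continuous functions $U$ on $[0,T]\times\mathcal Z\times\overline\Omega\times\mathcal P$ that are uniformly Lipschitz in $x$ and satisfy $U(T,\cdot)=G$. For $U\in\mathcal C$ and a test pair $(\Theta,\rho)$, define the following function of $(t,z,m)$:
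$$
\begin{aligned}
\mathcal D[\Theta,\rho]={}&\mathcal L\Theta-\int_{\overline\Omega}H(z,y,D_m\Theta)\,m(dy)+\langle F(z,m),m-\rho\rangle\\
&+\int_\Omega\big[H(z,x,D_xU)\,\rho+U\,\partial_t\rho\big]dx.
\end{aligned}
$$

**Definition 4.1.** A function $U\in\mathcal C$ is a *constrained monotone solution* of (1.1) if the following holds for all $0\le a<b\le T$ and every test pair $(\Theta,\rho)$ on $[a,b]$. If
$$
\Psi(t,z,m)=\langle U(t,z,m),m-\rho(t)\rangle-\Theta(t,z,m)
$$
attains its minimum over $[a,b]\times\mathcal Z\times\mathcal P$ at a point $(t_0,z_0,m_0)$ with $t_0<b$, then
$$
\mathcal D[\Theta,\rho](t_0,z_0,m_0)\le0.
$$

We can now state our main result.

**Theorem 4.1.** *Assume (A1)–(A3). Then (1.1) has exactly one constrained monotone solution, namely the function $\mathcal U$ of Theorem 3.1.*

Before proving it, we check that Definition 4.1 expresses both the equation and the boundary condition. We call $U\in\mathcal C$ *regular* if $D_xU$, $\mathcal LU$, $\frac{\delta U}{\delta m}$ and $D_mU$ exist and are jointly continuous for $t<T$ and $x,y\in\overline\Omega$. For such functions we read $\partial_t+\mathcal A$ in (1.1) as $\mathcal L$.

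**Proposition 4.1.** *A regular function $U\in\mathcal C$ is a constrained monotone solution if and only if it satisfies (1.1) and (1.2).*

*Proof.* We omit the variables $t$ and $z$. Let $W=\langle U,m-\rho\rangle$. Then
$$
D_mW(m,y)=D_xU(y,m)+q_\rho(y),\qquad q_\rho(y):=\int D_mU(x,m,y)\,(m-\rho)(dx).
$$

Suppose that (1.1) and (1.2) hold, and let $\xi=-D_pH(\cdot,D_xU)$. Integrating (1.1) against $m-\rho$ gives
$$
\mathcal LW-\int\big[H(y,D_xU)-q_\rho\cdot\xi\big]dm+\langle F,m-\rho\rangle+\int\big[H(x,D_xU)\rho+U\partial_t\rho\big]dx=0.\tag{4.1}
$$
At a minimum point of $W-\Theta$ with $t_0<b$, we have $\mathcal L\Theta\le\mathcal LW$. By (1.2), for $\lambda>0$ and small $s>0$, the map $\mathrm{id}+s(\xi-\lambda\beta)$ sends $\overline\Omega$ into itself. We push $m_0$ forward by this map, then let $s\to0$ and $\lambda\to0$. This yields $\int(D_mW-D_m\Theta)\cdot\xi\,dm_0\ge0$. By convexity,
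$$
\int H(y,D_m\Theta)\,dm_0\ge\int\big[H(y,D_xU)-(D_m\Theta-D_xU)\cdot\xi\big]dm_0\ge\int\big[H(y,D_xU)-q_\rho\cdot\xi\big]dm_0.
$$
Together with (4.1), this gives $\mathcal D[\Theta,\rho]\le0$.

Conversely, let $U$ be a constrained monotone solution, and fix $(t_0,z_0,m_0)$ with $t_0<b<T$. Take $\rho$ independent of time. Let $\psi\in C^1(\overline\Omega)$ be nonpositive and vanish on $\operatorname{supp}m_0$. For $\Theta=W+\langle\psi,m\rangle$, the function $\Psi$ has a minimum at $(t_0,z_0,m_0)$. Setting $E=-\mathcal LU+H(\cdot,D_xU)-F$, we obtain
$$
\langle E,m_0-\rho\rangle+\int\big[H(y,D_xU+q_\rho+D\psi)-H(y,D_xU)\big]dm_0\ge0.\tag{4.2}
$$
By density, (4.2) holds for every finite nonnegative measure $\rho$ on $\overline\Omega$.

Take $\psi=0$ and $\rho=(1-sf)m_0$ with $f\in C(\overline\Omega)$, and differentiate at $s=0$. This gives (1.1) for $x\in\operatorname{supp}m_0$. Measures with full support are dense in $\mathcal P$, so (1.1) holds everywhere.

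Finally, let $x\in\partial\Omega$ and $\rho=m_0=(1-s)m_1+s\delta_x$, where $s\in(0,1)$ and $m_1$ has compact support in $\Omega$. Take $\psi=\lambda\chi b_\Omega$, where $\lambda>0$ and $\chi\ge0$ is a cutoff supported near $x$ with $\chi(x)=1$. Then (4.2) reads $H(x,D_xU+\lambda\nu)\ge H(x,D_xU)$. Letting $\lambda\to0$ gives (1.2) at $(x,m_0)$. Such measures $m_0$ are dense, so (1.2) holds everywhere. ∎

**Remark 4.1.** A regular solution need not exist. Take no noise, $\Omega=(0,1)$, $L=v^2/2$, $F=0$ and $G(x,m)=x\,(1+\int y\,dm)$. These data satisfy (A1)–(A3). Let $\tau=T-t\in(0,1)$. A player at $x$ who faces the terminal slope $p>0$ ends at $(x-\tau p)_+$. For $m=\delta_y$, the equilibrium slope solves $p=1+(y-\tau p)_+$. Hence
$$
\mathcal U(t,1,\delta_y)=p-\frac\tau2p^2,\qquad p=1+\frac{(y-\tau)_+}{1+\tau}.
$$
This function has a corner at $y=\tau$, so $\mathcal U$ is not regular. By Theorem 4.1 and Proposition 4.1, problem (1.1)–(1.2) has no regular solution.

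### 4.2. Existence

We prove that $\mathcal U$, which belongs to $\mathcal C$ by Theorem 3.1, is a constrained monotone solution. Let $\Psi$ have a minimum at $(t_0,z_0,m_0)$, with $t_0<b$. Take $h=(T-t_0)/N$, and let $\pi_k,m_k,u_k,g_k,F_k$ be as in (3.4). For $t_k\le b$, set
$$
\Theta_k=\Theta(t_k,Z_{t_k},m_k),\qquad\Psi_k=\langle u_k,m_k-\rho(t_k)\rangle-\Theta_k.
$$
We write $\mathbb E_k$ for the conditional expectation given $\mathcal F_{t_k}$, and $v=(y-x)/h$. All the terms $o(h)$ below are deterministic and uniform in $k$.

By (3.4), (2.1) and the bound $|v|\le C$,
$$
\begin{aligned}
\mathbb E_k\langle u_{k+1},m_{k+1}\rangle-\langle u_k,m_k\rangle&=-h\int L(Z_{t_k},x,v)\,d\pi_k-h\langle F_k,m_{k+1}\rangle,\\
\mathbb E_k\Theta_{k+1}-\Theta_k&=h\,\mathcal L\Theta+h\int D_m\Theta(x)\cdot v\,d\pi_k+o(h),\\
\mathbb E_k\langle u_{k+1},\rho(t_{k+1})\rangle-\langle u_k,\rho(t_k)\rangle&=\langle g_k-u_k,\rho\rangle-h\langle F_k,\rho\rangle+h\langle u_k,\partial_t\rho\rangle+o(h).
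\end{aligned}
$$
On the right-hand sides, $\rho$ and the derivatives of $\Theta$ and $\rho$ are evaluated at $(t_k,Z_{t_k},m_k)$.

Fix $\xi\in C_c^\infty(\Omega;\mathbb R^n)$. For small $h$, the point $x+h\xi(x)$ is admissible in the definition of $u_k(x)$. A change of variables then gives
$$
\langle g_k-u_k,\rho\rangle\ge h\int_\Omega\big[g_k\operatorname{div}(\rho\xi)-L(Z_{t_k},x,\xi)\rho\big]dx+o(h).
$$
We combine these relations, use $-L(z,x,v)-p\cdot v\le H(z,x,p)$, and replace $u_k$ and $g_k$ by $\mathcal U$ by means of (3.9) and Lemma 3.2. We obtain
$$
\mathbb E_k\Psi_{k+1}-\Psi_k\le hQ(t_k,Z_{t_k},m_k)+o(h),\tag{4.3}
$$
where $Q$ is the continuous function
$$
Q=-\mathcal L\Theta+\int H(z,y,D_m\Theta)\,dm-\langle F,m-\rho\rangle-\int_\Omega\big[\mathcal U\,(\partial_t\rho+\operatorname{div}(\rho\xi))-L(z,x,\xi)\rho\big]dx.
$$

Let $s\in(0,b-t_0)$ and $K=\lfloor s/h\rfloor$. By minimality and (3.9), $\liminf_{h\to0}(\mathbb E\Psi_K-\Psi_0)\ge0$. For $k\le K$ we have $d_1(m_k,m_0)\le Cs$ and $\mathbb E\,d(Z_{t_k},z_0)\le\omega(s)$. We sum (4.3), let $h\to0$, divide by $s$ and let $s\to0$. This gives $Q(t_0,z_0,m_0)\ge0$.

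Finally, integration by parts and approximation of the bounded field $-D_pH(z_0,\cdot,D_x\mathcal U)$ give
$$
\sup_\xi\int_\Omega\big[\mathcal U\operatorname{div}(\rho\xi)-L(z_0,x,\xi)\rho\big]dx=\int_\Omega H(z_0,x,D_x\mathcal U)\,\rho\,dx.
$$
Therefore $\mathcal D[\Theta,\rho](t_0,z_0,m_0)\le0$. ∎

### 4.3. Uniqueness

Uniqueness rests on the following comparison result.

**Proposition 4.2.** *Let $U$ be a constrained monotone solution. Let $\delta>0$ and $|\alpha-1|\le1/K_\delta$. Then, for all $t,z,m,m'$,*
$$
\langle U(t,z,m)-\mathcal U(t,z,m'),\,m-\alpha m'\rangle\ge-(1+T)\,\delta\,|\alpha-1|.\tag{4.4}
$$

*Proof.* In this proof, constants may also depend on the bound and the Lipschitz constant of $U$. Put $\sigma=\delta|\alpha-1|$, and note that $\alpha\in[1/2,3/2]$. Fix a small $\varepsilon$ and $h\le h_\varepsilon$. We regularize the cross terms of the pairing by setting
$$
B(u,m;u',m')=\langle u,m\rangle-\alpha\langle Ru,m'\rangle-\langle Ru',m\rangle+\alpha\langle u',m'\rangle.
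$$
We shall prove by induction that, for all $z,m,m'$,
$$
B\big(U(T-jh,z,m),m;\,U_j(z,m'),m'\big)\ge\sqrt h\,\|U_j(z,m')\|_2^2-e_j,\tag{4.5}
$$
where $e_0=\sigma+\mathrm{err}$ and $e_{j+1}=e_j+h(\sigma+\mathrm{err})$, with $\mathrm{err}$ independent of $j$. The quadratic term will absorb the fluctuations of the noise.

For $j=0$, (4.5) follows from (2.4) and Lemma 2.2(a). Assume it for $j$, and let $b=T-jh$ and $a=b-h\ge0$.

*Step 1: a test pair.* Fix $z_*\in\mathcal Z$ and $m'\in\mathcal P$. Let $\pi$ be a one-step equilibrium for $V_j$ at $(z_*,m')$, with second marginal $m^+$. Define the following elements of $C(\overline\Omega)$:
$$
f(t,z)=\int U_j(z',m^+)\,P_{b-t}(z,dz'),\qquad\bar f=f(a,z_*),\qquad F^+=F(z_*,m^+),
$$
$$
g=hF^++\bar f,\qquad u'=S_h^{z_*}g=U_{j+1}(z_*,m').
$$
By Lemma 3.2, $\|u'-\bar f\|+\|g-\bar f\|\le Ch$. With $\ell=\int L(z_*,x,\frac{y-x}h)\,d\pi$, the optimality of $\pi$ gives
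$$
\langle u',m'\rangle=h\ell+h\langle F^+,m^+\rangle+\langle\bar f,m^+\rangle.\tag{4.6}
$$
For $t\in[a,b]$, set
$$
\lambda(t)=\frac{b-t}h\,m'+\frac{t-a}h\,m^+,\qquad\rho(t)=\alpha R^*\lambda(t),\qquad\phi(t,z)=R\Big[f(t,z)+\frac{b-t}h(u'-\bar f)\Big].
$$
Let $\Theta(t,z,m)=\langle\phi(t,z),m\rangle$. Then $(\Theta,\rho)$ is a test pair on $[a,b]$. Since $\mathcal Lf=0$, we have
$$
\mathcal L\phi=h^{-1}R[g-S_h^{z_*}g]-RF^+.
$$

*Step 2: a lower bound for $\mathcal D[\Theta,\rho]$.* Take any $(t,z,m)\in[a,b]\times\mathcal Z\times\mathcal P$. Write $u=U(t,z,m)$ and $d=d(z,z_*)$.

The gradients $D\phi$ and $DRg$ are bounded by $C$ on $\overline\Omega$. By (2.5), they differ by at most $C_\varepsilon(\|f(t,z)-\bar f\|_2+h)$. So Lemma 2.2(c) gives
$$
\mathcal L\Theta-\int H(z,y,D\phi)\,dm\ge-\langle F^+,m\rangle-C_\varepsilon\|f(t,z)-\bar f\|_2-\omega(d)-\mathrm{err}.\tag{4.7}
$$
Recall that $|y-x|\le Ch$ holds $\pi$-a.e. By Lemma 2.2(b) and (2.5),
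$$
\begin{aligned}
\int_\Omega H(z,x,Du)\,\rho\,dx&\ge\alpha\int H(z_*,x,DRu(x))\,m'(dx)-\omega(d)-\mathrm{err},\\
\int_\Omega u\,\partial_t\rho\,dx=\alpha\int\frac{Ru(y)-Ru(x)}h\,d\pi&\ge\alpha\int DRu(x)\cdot\frac{y-x}h\,d\pi-\mathrm{err}.
\end{aligned}
$$
We add these inequalities and use $H(z_*,x,p)+p\cdot v\ge-L(z_*,x,v)$ to get
$$
\int_\Omega\big[H(z,x,Du)\rho+u\,\partial_t\rho\big]dx\ge-\alpha\ell-\omega(d)-\mathrm{err}.\tag{4.8}
$$
Next, by (A2) and (2.4),
$$
\begin{aligned}
\langle F(z,m),m-\rho\rangle&\ge\langle F(z_*,m),m-\alpha m^+\rangle-\omega(d)-\mathrm{err}\\
&\ge\langle F^+,m-\alpha m^+\rangle-\sigma-\omega(d)-\mathrm{err}.
\end{aligned}\tag{4.9}
$$
When we add (4.7)–(4.9), the terms $\langle F^+,m\rangle$ cancel. After increasing $\mathrm{err}$ by $h$, we obtain the strict inequality $\mathcal D[\Theta,\rho]+k>0$ on $[a,b]\times\mathcal Z\times\mathcal P$, where
$$
k(t,z)=\alpha\ell+\alpha\langle F^+,m^+\rangle+\sigma+\mathrm{err}+\omega(d(z,z_*))+C_\varepsilon\|f(t,z)-\bar f\|_2.
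$$
The function $k$ is continuous and does not depend on $m$.

*Step 3: the minimum principle.* Let $\theta$ be given by (2.2), with this $k$ and
$$
\theta_b(z)=-\alpha\langle f(b,z),m^+\rangle+\sqrt h\,\|f(b,z)\|_2^2-e_j.
$$
Then $\mathcal D[\Theta+\theta,\rho]=\mathcal D[\Theta,\rho]+k>0$ everywhere. By Definition 4.1, the function
$$
\Psi=\langle U,m-\rho\rangle-\Theta-\theta
$$
can attain its minimum only at $t=b$. Since $f(b,z)=U_j(z,m^+)$, the induction hypothesis gives
$$
\Psi(b,z,m)=B\big(U(b,z,m),m;U_j(z,m^+),m^+\big)-\sqrt h\,\|U_j(z,m^+)\|_2^2+e_j\ge0.
$$
Hence $\Psi(a,z_*,m)\ge0$ for every $m$. As $\phi(a,z_*)=Ru'$ and $\rho(a)=\alpha R^*m'$, this means
$$
B\big(U(a,z_*,m),m;u',m'\big)\ge\alpha\langle u',m'\rangle+\theta(a,z_*).\tag{4.10}
$$

*Step 4: the variance.* Let
$$
\mathcal V=\int\|f(b,z)-\bar f\|_2^2\,P_h(z_*,dz)=\int\|f(b,z)\|_2^2\,P_h(z_*,dz)-\|\bar f\|_2^2.
$$
By Jensen's inequality and the semigroup property,
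$$
\int\|f(t,z)-\bar f\|_2\,P_{t-a}(z_*,dz)\le\sqrt{\mathcal V}\qquad\forall t\in[a,b].
$$
Using also (2.1) and (4.6), we deduce from (2.2) that
$$
\alpha\langle u',m'\rangle+\theta(a,z_*)\ge\sqrt h\,\|\bar f\|_2^2+\sqrt h\,\mathcal V-C_\varepsilon h\sqrt{\mathcal V}-e_j-h(\sigma+\mathrm{err}).
$$
Now $\sqrt h\,\mathcal V-C_\varepsilon h\sqrt{\mathcal V}\ge-C_\varepsilon^2h^{3/2}$, and $\sqrt h\,\|\bar f\|_2^2\ge\sqrt h\,\|u'\|_2^2-Ch^{3/2}$. Both losses have the form $h\,\mathrm{err}$. So (4.10) gives (4.5) for $j+1$.

*Step 5: conclusion.* For $t=T$, (4.4) is (2.4). For $t<T$, take $h=(T-t)/N$ and $j=N$ in (4.5). By Lemma 2.2(a) and (3.9), the left-hand side of (4.4) is at least
$$
-(1+T)\sigma-\omega(\varepsilon)-\omega_\varepsilon(h).
$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 4.1.* Existence was proved in Subsection 4.2. Let $U$ be any constrained monotone solution. Fix $(t,z,m)$ and $\psi\in C(\overline\Omega)$ with $\|\psi\|\le1$. For $0<s\le1/K_\delta$, choose
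$$
\alpha=1-s\langle\psi,m\rangle,\qquad m'_s=\alpha^{-1}(1-s\psi)\,m\in\mathcal P.
$$
Then $m-\alpha m'_s=s\psi m$ and $|\alpha-1|\le s$. Dividing (4.4) by $s$, we get
$$
\int\psi\,\big[U(t,z,m)-\mathcal U(t,z,m'_s)\big]\,dm\ge-(1+T)\delta.
$$
Let $s\to0$ and then $\delta\to0$. Since $\psi$ is arbitrary, $U(t,z,m)=\mathcal U(t,z,m)$ on $\operatorname{supp}m$. Both functions are continuous, and measures with full support are dense in $\mathcal P$. Hence $U=\mathcal U$. ∎

## 5. Appendix: proof of Lemma 3.2

Adding constants to $L,F,G$ adds bounded constants to $U_j,V_j$ and does not change the minimizers. We may therefore assume
$$
L\ge1+\frac{|v|^2}{4\mu},\qquad F\ge1,\qquad G\ge1.
$$
Then $|D_xL|+|v|\,|D_vL|\le C_0L$. Since $\min g\le S_h^zg\le g+Ch$, we have $1\le U_j,V_j\le C$.

*Step 1: inward deformations.* Extend $\nu$ to a field in $C^1_c(\mathbb R^n;\mathbb R^n)$. Given $y\in\partial\Omega$ and a unit vector $e$ with $e\cdot\nu(y)\le0$, set
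$$
\xi(x)=e-(e\cdot\nu(x))\,\nu(x)+(e\cdot\nu(y))\,\nu(x).
$$
Then $\xi(y)=e$, $\|\xi\|_{C^1}\le C$, and $\xi\cdot\nu\le0$ on $\partial\Omega$. So the flow $(\Xi_s)_{s\ge0}$ of $\xi$ leaves $\overline\Omega$ invariant.

For $x,x'\in\overline\Omega$, let $v_s=(\Xi_sx'-\Xi_sx)/h$. Since $|\dot v_s|\le C|v_s|$, we have
$$
\frac d{ds}L(z,\Xi_sx,v_s)\le C_1L(z,\Xi_sx,v_s).
$$
It follows that the property
$$
f\circ\Xi_s\le e^{C_1s}f\qquad\forall s\ge0\tag{5.1}
$$
is preserved by $S_h^z$. It is also preserved by positive combinations and averages. If $C_1$ is large enough, it holds for $F(z,m)$ and $G(z,m)$. By induction, every $U_j(z,m)$ and $V_j(z,m)$ satisfies (5.1).

*Step 2: moves that end on the boundary.* Let $g=V_j(z,m)$, and let $y$ be a minimizer in $S_h^zg(x)$. Put $v=(y-x)/h$ and $p=D_vL(z,x,v)$. Suppose that $y\in\partial\Omega$. Comparing $y$ with $\Xi_sy$ and using (5.1), we get
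$$
p\cdot e\ge-C|e|\qquad\text{whenever }e\cdot\nu(y)\le0.\tag{5.2}
$$
Since $\partial\Omega$ is $C^2$, we have $(x-y)\cdot\nu(y)\le C|x-y|^2$. Also $hL(z,x,v)\le S_h^zg(x)\le C$. Hence
$$
-v\cdot\nu(y)\le Ch|v|^2\le C_2.
$$
We can thus take $e=-v-C_2\nu(y)$ in (5.2). As $|p|\le C(1+|v|)$, this gives $p\cdot v\le C(1+|v|)$. On the other hand, $p\cdot v\ge|v|^2/\mu-C|v|$. Therefore $|v|\le C$ and $|p|\le C_3$.

*Step 3: the gradient bound.* Let $\kappa$ be the maximum of $C_0$, $C_3$ and the Lipschitz constants of $F$ and $G$. Consider the following property of a positive function $f$:
$$
f(x')\le e^{\kappa|x'-x|}f(x)\qquad\text{whenever }[x,x']\subset\Omega.\tag{5.3}
$$
It says that $f$ is locally Lipschitz in $\Omega$ with $|Df|\le\kappa f$ a.e. It holds for $F(z,m)$ and $G(z,m)$, and it is preserved by positive combinations and averages.

Suppose that $g=V_j(z,m)$ satisfies (5.3). The function $u=S_h^zg$ is locally Lipschitz, being a minimum of uniformly $C^1$ functions of $x$. At a point $x\in\Omega$ of differentiability, with $y,v,p$ as above,
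$$
Du(x)=hD_xL(z,x,v)-p.
$$
If $y\in\Omega$, minimality and (5.3) give $|p|\le\kappa g(y)$. If $y\in\partial\Omega$, Step 2 gives $|p|\le C_3\le\kappa g(y)$. In both cases,
$$
|Du(x)|\le\kappa\,hL(z,x,v)+\kappa\,g(y)=\kappa\,u(x).
$$
By induction, every $U_j(z,m)$ and $V_j(z,m)$ satisfies (5.3). These functions are uniformly bounded and $\Omega$ is a bounded $C^2$ domain, so they are uniformly Lipschitz on $\overline\Omega$.

Finally, comparing a minimizer $y$ with the choice $y=x$ gives $L(z,x,v)\le L(z,x,0)+C|v|$. Hence $|v|\le C$, and consequently $\|S_h^zg-g\|\le Ch$. ∎
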